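\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\T{\mathbb T}
\def\TT{\mathcal T}
\def\MM{\mathcal M}
\def\LL{\mathcal L}
\def\OO{\mathcal O}
\def\bx{\boldsymbol x}
\def\by{\boldsymbol y}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Mesh Refinement by Recurrent Neural Networks:\\ A Short Proof via Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bohn and Feischl that a recurrent neural network with a fixed number of trainable parameters can carry out the error estimation and the minimal D\"orfler marking of an adaptive finite element method. Both steps are reduced to scalar monotone fixed point equations and solved by the same branch-free iteration. The bound on the network size improves from the fourth to the second power of a logarithm, and the round-off assumption is needed only for the computed error indicators.
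\end{abstract}

\maketitle

\section{Introduction}

Adaptive mesh refinement is the standard way to restore the convergence rate of the finite element method in the presence of singularities. The convergence proof in~\cite{doerfler} was followed by proofs of optimal rates in~\cite{bdd,stevenson07,ckns} and by many extensions, for which we refer to~\cite{axioms}. The usual algorithm repeats the loop
\begin{align*}
\fbox{Solve}\longrightarrow\fbox{Estimate}\longrightarrow\fbox{Mark}\longrightarrow\fbox{Refine}
\end{align*}
and marks as few elements as possible while capturing a fixed fraction of the estimated error.

Bohn and Feischl~\cite[Theorem~2.3]{bf} proved that the two middle steps can be performed by a recurrent neural network (RNN) whose number of trainable parameters depends neither on the mesh nor on the accuracy. The main difficulty is that a network is continuous, whereas marking is a discrete decision. Their proof emulates an if-clause, which is exact under a round-off assumption on the numbers being compared. From if-clauses they assemble a binary search for a threshold, a network which rounds the indicators near the threshold, and further networks which detect the resulting ties and count how many of them to mark.

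This work starts from the question whether the network has to branch at all. We show that it does not. The fixed point of a non-increasing function $\Phi\colon\R\to\R$ is found by the iteration $t\leftarrow\Phi(t)$, provided that the steps are capped and the cap is halved each time. This iteration consists of one minimum and one maximum. The square roots and quotients in the error estimator are such fixed points up to a small error, and so is the marking threshold. Ties are removed beforehand by adding to each indicator a tiny multiple of its index.

Several ingredients are known. From~\cite{bf} we take the network model, the plan to locate a threshold and to perturb the indicators within the permitted error, the ramp function $\min\{a,2^k\max\{s,0\}\}$, and the stopping test. Products are computed with Yarotsky's sawtooth construction~\cite{yarotsky}, which was given a recurrent form in~\cite{bf}; see~\cite{ahb} for later results on approximation by fixed RNNs. Removing ties by an index-dependent perturbation is a classical device, see, e.g.,~\cite{sos}. Thresholds defined by a smoothed monotone equation are common in differentiable top-$k$ selection, see, e.g.,~\cite{lapsum}. The capped iteration is a continuous variant of bisection, and bisection itself is also written as a network in~\cite[Appendix~A]{rim}. In related work,~\cite{pp} performs minimal D\"orfler marking at linear cost by a classical algorithm, and~\cite{se} emulates an adaptive method with prescribed thresholds by convolutional networks.

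Section~\ref{sec:main} fixes the setting and states the theorem. Section~\ref{sec:discussion} compares it with~\cite{bf} and explains the role of the round-off assumption. Section~\ref{sec:construction} contains the complete proof, which uses no result of~\cite{bf}.

\section{Model Problem \& Main Result}\label{sec:main}

Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with a conforming simplicial triangulation $\TT_0$. We study the elliptic problem
\begin{align*}
\LL u:=-{\rm div}(A\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\end{align*}
where, as in~\cite{bf}, the data $A,b,c,f$ are polynomials of degree at most $p$ on each element of $\TT_0$. We fix a marking parameter $0<\theta<1$. All constants, including those hidden in $\lesssim$ and $\OO(\cdot)$, depend only on $\TT_0$, $p$, $A$, $b$, $c$, and $\theta$.

\subsection{Adaptive mesh refinement}
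Let $\T$ be the set of conforming meshes obtained from $\TT_0$ by newest-vertex bisection. We use only that each element of such a mesh lies in one element of $\TT_0$, and that all these elements are uniformly shape regular~\cite{stevenson08}. For $\TT\in\T$, let $U$ be the Galerkin solution in the continuous piecewise polynomials of degree at most $p$. The residual error indicators are
\begin{align}\label{eq:est}
\rho_T^2:=\diam(T)^2\|f-\LL U\|_{L^2(T)}^2+\diam(T)\|[\boldsymbol n\cdot A\nabla U]\|_{L^2(\partial T\cap D)}^2,\qquad T\in\TT,
\end{align}
where $\boldsymbol n$ is a unit normal and $[\cdot]$ is the jump across a face. We call $\MM\subseteq\{1,\ldots,N\}$ a \emph{minimal D\"orfler set} for $\beta_1,\ldots,\beta_N\geq0$ if
\begin{align}\label{eq:doerfler}
\sum_{i\in\MM}\beta_i\geq\theta\sum_{i=1}^N\beta_i
\end{align}
and no set with fewer elements satisfies this inequality.

\subsection{Definition of the networks}
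We work in the model of~\cite[Sections~2.2--2.5]{bf}. Write $\phi(t):=t_+:=\max\{t,0\}$. A deep neural network (DNN) is a map $x\mapsto W_k\phi(W_{k-1}\cdots\phi(W_0x))$ with $\phi$ acting componentwise. Its weights are the entries of the matrices $W_j$, and a constant input component provides biases. Since $s=s_+-(-s)_+$ and $\max\{s,t\}=s+(t-s)_+$, every finite composition of affine maps, maxima, and minima is a DNN.

A \emph{basic RNN} maps a sequence of vectors $(x_1,\ldots,x_N)$ to $(y_1,\ldots,y_N)$ by $y_i:=B(x_i,y_{i-1})$, where $B$ is a DNN and $y_0:=0$. A \emph{deep RNN} is a finite stack of basic RNNs. Each of them receives the output $(y_1,\ldots,y_N)$ of its predecessor together with the sequence $(y_N,0,\ldots,0)$. The \emph{total} number of weights is summed over the stack. For the number of \emph{independent} weights, copies of the same block are counted once.

\subsection{Elementary operations}\label{sec:programs}
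We describe deep RNNs as programs. Every position $i=1,\ldots,N$ holds the same fixed number of real registers, and there are three kinds of instructions:
\begin{itemize}
\item Apply a fixed DNN to the registers at each position. This is a basic RNN which ignores $y_{i-1}$.
\item Replace a register $r_i$ by the partial sum $\sum_{j\leq i}r_j$. This is the basic RNN $y_i=r_i+y_{i-1}$, with the other registers copied.
\item Replace a register $r_i$ by the total sum $\sum_{j\leq N}r_j$. To do so, form the partial sums $y_i$ and then the partial sums of $(y_N,0,\ldots,0)$.
\end{itemize}
A \emph{program} is a fixed finite list of instructions, parts of which are enclosed in (possibly nested) loops. Only the lengths of the loops depend on parameters such as the accuracy. The \emph{cost} is the number of instructions executed. Unrolling the loops gives a deep RNN whose blocks come from a fixed finite list. Hence its width, its number of independent weights, and their magnitude are $\OO(1)$, and its total number of weights is at most a constant times the cost. For example, multiplication by $2^{\pm n}$ is a loop of cost $n$.

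\subsection{Main Result}
Let $\TT=\{T_1,\ldots,T_N\}\in\T$. For a face $F$ of an element $T$, let $T_F$ be the neighbor across $F$. If $F\subset\partial D$, we set $T_F:=T$. The $i$-th entry $x_i$ of the input sequence $\bx$ describes $T=T_i$. It lists the vertices of $T$, the monomial coefficients of $U|_T$ and $f|_T$, and, face by face, the vertex of $T_F$ opposite to $F$ and the monomial coefficients of $U|_{T_F}$. These are $2(d+1)d+(d+3)\binom{p+d}{d}$ numbers, as in~\cite{bf}.

Assumption~2.2 of~\cite{bf} requires that any two numbers occurring in the computation are equal or have relative distance at least $2^{-n_{\rm min}}$. We need only a special case. The first part of our network, called ESTIMATOR, does not depend on $n_{\rm min}$ and returns one number $\alpha_i$ for each element.

\begin{assumption}\label{ass}
The outputs of {\rm ESTIMATOR} satisfy $|\alpha_i-\alpha_j|\geq2^{-n_{\rm min}}\max\{|\alpha_i|,|\alpha_j|\}$ whenever $\alpha_i\neq\alpha_j$.
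\end{assumption}

\begin{theorem}\label{thm:main}
Given $\eps>0$, $\eps_{\rm tol}\geq0$, $X\geq1$, and $N_{\rm max},n_{\rm min}\in\N$, there is a deep RNN {\rm ADAPTIVE} with the following property. Let $\TT\in\T$ with $\#\TT\leq N_{\rm max}$, let $\|\bx\|_\infty\leq X$, and let Assumption~\ref{ass} hold. Then there are numbers $\widetilde\rho_T>0$ with
\begin{align}\label{eq:close}
|\rho_T^2-\widetilde\rho_T^2|\leq\frac{\eps}{\#\TT}\quad\text{for all }T\in\TT
\end{align}
such that $\by:={\rm ADAPTIVE}(\bx)\in\R^{\#\TT}$ satisfies:
\begin{itemize}
\item[(i)] If $\sum_{T\in\TT}\widetilde\rho_T^2>\eps_{\rm tol}^2$, then $\{i:y_i>0\}$ is a minimal D\"orfler set for the numbers $\widetilde\rho_{T_i}^2$.
\item[(ii)] If $\sum_{T\in\TT}\widetilde\rho_T^2\leq\eps_{\rm tol}^2$, then $\by\leq0$.
\end{itemize}
The width of {\rm ADAPTIVE}, its number of independent weights, and their magnitude are $\OO(1)$. Its total number of weights is $\OO(\Lambda^2)$, where
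\begin{align*}
\Lambda:=n_{\rm min}+\log N_{\rm max}+|\log\eps|+\log X.
\end{align*}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}.

\section{Discussion of the main result}\label{sec:discussion}

\subsection{Comparison with the original theorem}
The choice $N_{\rm max}=\#\TT$ and $X=\max\{1,\|\bx\|_\infty\}$ gives~\cite[Theorem~2.3]{bf}, with $C_{\rm ada}=1$ and with $\OO(\Lambda^2)$ weights in place of $\OO(\Lambda^4)$. The optimal convergence rates in~\cite[Corollary~2.5]{bf} are deduced from the statement of that theorem alone, so this deduction is unaffected. The Monte Carlo based result~\cite[Theorem~2.8]{bf} concerns a different algorithm and is not treated here.

The construction in~\cite{bf} is written out for the Laplacian and for an estimator which is equivalent to~\eqref{eq:est}. With such a simplification, the estimator can be built from $\ell^\infty$-diameters and mean values of polynomials, and our Section~\ref{sec:estimator} shrinks to one application of Lemma~\ref{lem:formula}. The additional work there serves to cover the exact estimator~\eqref{eq:est} and all piecewise polynomial coefficients.

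\subsection{The round-off assumption}
Some hypothesis like Assumption~\ref{ass} is necessary. Split the unit square into two triangles, let $\LL=-\Delta$ and $p=1$, and let $f=s$ on $T_1$ and $f=1-s$ on $T_2$, where $0\leq s\leq1$. Then $U=0$, $\rho_{T_1}=s$, and $\rho_{T_2}=1-s$. For $\eps<\theta\leq1/2$ and $\eps_{\rm tol}=0$, the conclusion of Theorem~\ref{thm:main} forces exactly one element to be marked, namely $T_2$ at $s=0$ and $T_1$ at $s=1$. If the conclusion held for all $s$, the open sets $\{s:y_1>0\}$ and $\{s:y_2>0\}$ would disconnect $[0,1]$.

On the other hand, every input satisfies Assumption~\ref{ass} for some $n_{\rm min}$, because the $\alpha_i$ do not depend on $n_{\rm min}$. Remark~\ref{rem:dyadic} gives a uniform value for floating point inputs. Following the convention of~\cite[Remark~4.1]{bf}, we evaluate networks as real functions and do not track rounding errors inside them; see also Remark~\ref{rem:shift}.

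\section{Construction of the Neural Networks}\label{sec:construction}

\subsection{Basic algebra \& fixed points}
A \emph{formula} is a function $g\colon\R^k\to\R$ built from the coordinates and real constants by finitely many sums, products, and maxima. This includes minima and absolute values.

\begin{lemma}\label{lem:formula}
For each formula $g$ there is a program which, for every $n\in\N$, evaluates $g$ on $[-2^n,2^n]^k$ with error at most $2^{-n}$ and at cost $\OO(n)$. The hidden constant depends on $g$.
\end{lemma}

\begin{proof}
We first compute the square of $t\in[-2^n,2^n]$ with the sawtooth of~\cite{yarotsky}. Start from $(v,s):=(2^{-n}t,0)$ and repeat $2n$ times
\begin{align*}
(v,s)\leftarrow(2|v|-1,\;4s+4|v|-1).
\end{align*}
Each step preserves $|v|\leq1$ and multiplies $v^2+s$ by four. At the end we have $v^2+s=4^nt^2$, and hence
\begin{align}\label{eq:square}
0\leq t^2-4^{-n}s\leq4^{-n}.
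\end{align}

Now we use induction on the structure of $g$. Coordinates and constants are exact. For $g_1+g_2$ and $\max\{g_1,g_2\}$, evaluate $g_1$ and $g_2$ with $n+1$ in place of $n$. For $g_1g_2$, choose $\gamma\in\N$, independent of $n$, such that $|g_1|,|g_2|\leq2^{\gamma n}$ on $[-2^n,2^n]^k$. Evaluate both factors with $m:=(\gamma+1)n+2$ in place of $n$. The results $v_1,v_2$ are bounded by $2^{\gamma n+1}\leq2^m$ and satisfy $|v_1v_2-g_1g_2|\leq3\cdot2^{\gamma n-m}$. By~\eqref{eq:square}, we obtain $v_1v_2=(\frac{v_1+v_2}2)^2-(\frac{v_1-v_2}2)^2$ up to $4^{-m}$. The total error is at most $4\cdot2^{\gamma n-m}=2^{-n}$.
\end{proof}

The next lemma takes the place of all if-clauses.

\begin{lemma}\label{lem:fix}
Let $\Phi\colon\R\to\R$ be non-increasing with a fixed point $t^\star\in[-H,H]$, and let $\sigma\geq0$. Set $t_0:=0$, $\delta_j:=2^{-j}H$, and
\begin{align}\label{eq:iter}
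t_j:=\min\big\{t_{j-1}+\delta_j,\,\max\{t_{j-1}-\delta_j,\,\varphi_j\}\big\},\qquad\text{where }|\varphi_j-\Phi(t_{j-1})|\leq\sigma.
\end{align}
Then $|t_j|\leq H$ and $|t_j-t^\star|\leq\delta_j+\sigma$ for all $j\geq0$.
\end{lemma}

\begin{proof}
The first bound follows from $|t_j-t_{j-1}|\leq\delta_j$, whatever the $\varphi_j$ are. The second holds for $j=0$. Suppose that $|t_{j-1}-t^\star|\leq2\delta_j+\sigma$ and, by symmetry, that $t_{j-1}\leq t^\star$. Monotonicity gives $\varphi_j\geq\Phi(t^\star)-\sigma=t^\star-\sigma$. Therefore
\begin{equation*}
t^\star-\delta_j-\sigma\leq\min\{t_{j-1}+\delta_j,\varphi_j\}\leq t_j\leq t_{j-1}+\delta_j\leq t^\star+\delta_j.\qedhere
\end{equation*}
\end{proof}

In a program, one step of~\eqref{eq:iter} consists of an evaluation of $\Phi$ and one fixed instruction, which halves the register $\delta$ and updates the register $t$.

\subsection{Error estimation}\label{sec:estimator}
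We show that the volume term in~\eqref{eq:est} is a formula and that each face term is close to the fixed point of a formula.

\begin{proposition}\label{prop:est}
There are a constant $C_{\rm est}\geq2$ and a program {\rm ESTIMATOR} of cost $\OO(n^2)$ such that, whenever $2^n\geq\max\{C_{\rm est},\|\bx\|_\infty\}$, its outputs satisfy
\begin{align*}
2^{-n}\leq\alpha_i\leq C_{\rm est}4^n\quad\text{and}\quad|\alpha_i-\rho_{T_i}^2|\leq C_{\rm est}2^{-n}\quad\text{for all }i.
\end{align*}
\end{proposition}

\begin{proof}
Let $T:=T_i$ and $h:=\diam(T)$. The number $R:=2^n$ is computed by doubling. By the choice of $C_{\rm est}$, we may assume that $R$ exceeds the constants hidden below.

\emph{Step 1: Formulas.} Let $f_T$, $U_T$, $U_{T_F}$ be the polynomials listed in $x_i$. For $K\in\TT_0$, let $A_K$ and $\LL_K$ be given by the polynomial coefficients on $K$, extended to $\R^d$. For a face $F$ of $T$, let $\nu$ be the edge vector rotated by a right angle ($d=2$) or half the cross product of two edge vectors ($d=3$). Then $\nu$ is normal to $F$, has length $|F|$, and is a polynomial in the vertices. For $K,K'\in\TT_0$, define
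\begin{align*}
V_K:=h^2\int_T(f_T-\LL_KU_T)^2,\qquad P_{K,K'}:=\frac1{|F|}\int_F\big(\nu\cdot(A_K\nabla U_T-A_{K'}\nabla U_{T_F})\big)^2.
\end{align*}
These are formulas in $x_i$. Indeed, $h^2$ is the largest squared edge length, $d!\,|T|$ is the modulus of a determinant, and pulling back to the reference simplex shows that the mean of a polynomial over a simplex is a polynomial in its coefficients and the vertices. Since $D$ is bounded and $\|\bx\|_\infty\leq R$,
\begin{align}\label{eq:bounds}
0\leq V_K\lesssim R^2h,\qquad0\leq P_{K,K'}\lesssim R^2|F|^2\lesssim R^2\min\{h,\diam(T_F)\}.
\end{align}

Let $\chi_K(T)$ be the positive part of the smallest barycentric coordinate, with respect to $K$, of the centroid of $T$. This is a formula in the vertices of $T$. It vanishes if $T\not\subseteq K$, and shape regularity gives $\chi_K(T)\gtrsim\diam(T)$ if $T\subseteq K$. By~\eqref{eq:bounds}, the formulas in $(x_i,R)$
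\begin{align*}
V:=\sum_{K\in\TT_0}\min\{V_K,R^3\chi_K(T)\},\qquad P:=\sum_{K,K'\in\TT_0}\min\{P_{K,K'},R^3\chi_K(T),R^3\chi_{K'}(T_F)\}
\end{align*}
thus equal $V_K$ and $P_{K,K'}$ for the elements $K\supseteq T$ and $K'\supseteq T_F$. With $J_F:=hP/|F|$, which vanishes on boundary faces, we obtain
\begin{align}\label{eq:split}
\rho_T^2=V+\sum_{F}J_F\lesssim R^2\quad\text{and}\quad0\leq J_F\lesssim R^2|F|.
\end{align}

\emph{Step 2: Fixed points.} The function
\begin{align*}
\Phi(t):=R^7\big(h^2P^2-|\nu|^2t_+^2\big)=R^7|F|^2\big(J_F^2-t_+^2\big)
\end{align*}
is a formula in $(x_i,R,t)$ and is non-increasing in $t$. As $\Phi(0)\geq0=\Phi(J_F)$, it has a fixed point $t^\star\in[0,J_F]\subseteq[0,R^3]$. The difference $e:=J_F-t^\star\in[0,J_F]$ satisfies $R^7|F|^2e\,(J_F+t^\star)=t^\star$, so that $e\leq R^{-7}|F|^{-2}$. Together with~\eqref{eq:split}, this yields
\begin{align*}
e^3\leq J_F^2\,R^{-7}|F|^{-2}\lesssim R^{-3}.
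\end{align*}
We perform $4n$ steps of~\eqref{eq:iter} with $H=R^3$. All arguments of $\Phi$ are bounded by $R^3$, so Lemma~\ref{lem:formula} evaluates $\Phi$ with error $\sigma=R^{-3}$ at cost $\OO(n)$. By Lemma~\ref{lem:fix}, we obtain $J_F$ up to $\OO(R^{-1})$ at cost $\OO(n^2)$.

Finally, we evaluate $V$ by Lemma~\ref{lem:formula}, add the $d+1$ face terms, and let $\alpha_i$ be the maximum of this sum and $R^{-1}$. The claimed bounds follow from~\eqref{eq:split}.
\end{proof}

\subsection{D\"orfler marking}
The marking threshold is again a fixed point. A set cut out by a threshold contains the largest entries, so for its minimality we only have to check what happens when its smallest entry is removed.

\begin{proposition}\label{prop:mark}
There is a program {\rm MARK} of cost $\OO(m^2)$ with the following property. Let $2^m\geq\max\{N,1/\theta\}$, and let any two of $\alpha_1,\ldots,\alpha_N\in[0,2^m]$ be equal or differ by at least $2^{-m}$. Then there are numbers $\widetilde\beta_i$ with $0<\widetilde\beta_i-\alpha_i\leq2^{1-m}$ such that {\rm MARK} returns, at each position $i$, their sum $\widetilde S$ and a number $z_i$, and $\{i:z_i>0\}$ is a minimal D\"orfler set for $\widetilde\beta_1,\ldots,\widetilde\beta_N$.
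\end{proposition}

\begin{proof}
\emph{Step 1: The program.} Let $\kappa:=4^{-m}\leq\min\{\theta,1/4\}$. Using the partial sums of the constant sequence $\kappa$, we compute
\begin{align*}
\beta_i:=\alpha_i+i\kappa\in(0,1/\kappa]\quad\text{and}\quad S:=\sum_{i=1}^N\beta_i.
\end{align*}
For $i\neq j$ we have $|\beta_i-\beta_j|\geq\kappa$. This is clear if $\alpha_i=\alpha_j$, and otherwise the distance is at least $2^{-m}-(N-1)\kappa\geq\kappa$. Define the continuous non-increasing functions
\begin{align*}
G(t):=\sum_{i=1}^N\min\{\beta_i,\kappa^{-3}(\beta_i-t)_+\}\quad\text{and}\quad\Phi(t):=\kappa^{-3}\big(G(t)-\theta S\big).
\end{align*}
Since $G(0)=S$ and $G(\max_i\beta_i)=0$, the function $\Phi$ has a fixed point with $0<t^\star<\max_i\beta_i\leq1/\kappa$. The equation $G(t^\star)=\theta S+\kappa^3t^\star$ and $\kappa\leq\theta$ imply
\begin{align}\label{eq:level}
\theta S<G(t^\star)<\theta(S+\kappa).
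\end{align}
With $t$ stored at every position, $\Phi(t)$ is evaluated exactly at cost $\OO(m)$, by two doubling loops and one total sum. After $4m+2$ steps of~\eqref{eq:iter} with $H=1/\kappa$ and $\sigma=0$, we know $t^\star$ up to $\kappa/4$. Subtracting $\kappa/4$ gives a number $t\in[t^\star-\kappa/2,t^\star]$. The program returns $z_i:=\beta_i-t$ and $\widetilde S:=S+\kappa$.

\emph{Step 2: The marked set.} The set $\MM:=\{i:\beta_i>t\}$ is not empty because $t<\max_i\beta_i$. Let $k\in\MM$ be the index of its smallest entry. Define $\widetilde\beta_k:=\beta_k+\kappa$ and $\widetilde\beta_i:=\beta_i$ for $i\neq k$. These numbers have the sum $\widetilde S$, and $0<\widetilde\beta_i-\alpha_i\leq(N+1)\kappa\leq2^{1-m}$. Only indices in $\MM$ contribute to $G(t^\star)$, so~\eqref{eq:level} gives
\begin{align*}
\sum_{i\in\MM}\widetilde\beta_i\geq G(t^\star)+\kappa>\theta\widetilde S.
\end{align*}
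For $i\in\MM\setminus\{k\}$ we have $\beta_i\geq\beta_k+\kappa>t^\star+\kappa/2$. Hence $\kappa^{-3}(\beta_i-t^\star)\geq1/\kappa\geq\beta_i$, and the $i$-th term of $G(t^\star)$ equals $\beta_i$. Again by~\eqref{eq:level},
\begin{align*}
\sum_{i\in\MM\setminus\{k\}}\widetilde\beta_i\leq G(t^\star)<\theta\widetilde S.
\end{align*}
The entries on the left are at least $\widetilde\beta_k$, and all others are at most $\widetilde\beta_k$. Thus the left-hand side is the sum of the $\#\MM-1$ largest entries, and no set with fewer than $\#\MM$ elements satisfies~\eqref{eq:doerfler} for the $\widetilde\beta_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Choose the smallest $n\in\N$ and then the smallest $m\in\N$ with
\begin{align*}
2^n\geq\max\{C_{\rm est},\,X,\,(C_{\rm est}+1)N_{\rm max}/\eps\},\qquad2^m\geq\max\{N_{\rm max},\,1/\theta,\,C_{\rm est}4^n,\,2^{n+n_{\rm min}}\}.
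\end{align*}
Both are $\OO(\Lambda)$. Let $\tau:=\min\{\eps_{\rm tol}^2,2\cdot4^m\}$. We store the single weight $4^{-m}\tau\in[0,2]$ and recover $\tau$ by doubling. The network ADAPTIVE is
\begin{align*}
\bx\longrightarrow\boxed{\boldsymbol\alpha={\rm ESTIMATOR}(\bx)}\longrightarrow\boxed{(\boldsymbol z,\widetilde S)={\rm MARK}(\boldsymbol\alpha)}\longrightarrow\boxed{y_i=\min\{z_i,\widetilde S-\tau\}}.
\end{align*}
Its cost is $\OO(\Lambda^2)$, so Section~\ref{sec:programs} gives all claims on the width and the weights.

By Proposition~\ref{prop:est}, the $\alpha_i$ lie in $[2^{-n},2^m]$. By Assumption~\ref{ass}, distinct values differ by at least $2^{-n_{\rm min}-n}\geq2^{-m}$. Hence Proposition~\ref{prop:mark} applies, and $\widetilde\rho_{T_i}^2:=\widetilde\beta_i$ satisfies
\begin{align*}
|\rho_{T_i}^2-\widetilde\rho_{T_i}^2|\leq C_{\rm est}2^{-n}+2^{1-m}\leq(C_{\rm est}+1)2^{-n}\leq\eps/\#\TT,
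\end{align*}
which is~\eqref{eq:close}. Since $\widetilde S\leq2^m(2^m+1)\leq2\cdot4^m$, the conditions $\widetilde S\leq\eps_{\rm tol}^2$ and $\widetilde S\leq\tau$ are equivalent. If they hold, then $\by\leq0$, which is~(ii). Otherwise $\{i:y_i>0\}=\{i:z_i>0\}$, and Proposition~\ref{prop:mark} gives~(i).\qed

\medskip

We close with two remarks on Assumption~\ref{ass}, neither of which is needed above.

\begin{remark}\label{rem:dyadic}
Suppose that the vertices of $\TT_0$ and the coefficients of $A,b,c$ are rational. Then ESTIMATOR has rational weights, so each instruction multiplies a common denominator of the registers by at most a fixed integer. If all entries of $\bx$ are multiples of $2^{-q}$, as in any fixed binary floating point format, the $\alpha_i$ thus have a common denominator of size at most $2^{q+\OO(n^2)}$. Since $\alpha_i\lesssim4^n$, Assumption~\ref{ass} then holds automatically with $n_{\rm min}=q+\OO(n^2)$.
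\end{remark}

\begin{remark}\label{rem:shift}
The shifts $i\kappa$ are finer than the resolution $2^{-n_{\rm min}}$. This is admissible because Assumption~\ref{ass} concerns only the $\alpha_i$. If the separation is imposed on all intermediate numbers, as in~\cite{bf}, the shifts can be made independent of $n_{\rm min}$. Start from $r:=\alpha_i$, let $\delta$ run downwards through the powers of two in $[2^{-n},C_{\rm est}4^n]$, and update
\begin{align*}
r\leftarrow r-\min\{\delta,2^{n_{\rm min}}(r-\delta)_+\}.
\end{align*}
By the separation of $r$ and $\delta$, this subtracts $\delta$ if $r>\delta$ and nothing otherwise. At cost $\OO(n\,n_{\rm min})$, we obtain a non-negative multiple $\alpha_i-r$ of $2^{-n}$ with $0<r\leq2^{-n}$. The additional error is absorbed in $C_{\rm est}$. If MARK is applied to these numbers, the term $2^{n+n_{\rm min}}$ can be dropped from the choice of $m$.
\end{remark}

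\end{document}
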